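# Universal Approximation to Nonlinear Operators by a Single Arbitrary Analytic System and Its Application to Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which analytic dynamical systems can replace the entire hidden layer of a neural network. A given time-invariant system, with one input and one output, is run on a given time interval. The data enter affinely and the output is read linearly. We prove: (1) all continuous functions, functionals and operators can be approximated in this way if and only if the system is not a polynomial, so that a system of finite gain is *either linear or universal*; (2) almost every random choice of input waveforms will do, and $N$ samples of the output attain the optimal exponents of linear approximation; (3) analyticity cannot be weakened to infinite differentiability; (4) every exponentially stable non-polynomial analytic system of finite dimension, and also a two-dimensional Navier–Stokes flow, can follow any fading memory operator in real time without ever being reset.

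**Key words:** Approximation theory, Tauber-Wiener functions, dynamical systems, Volterra series, operator, reservoir computing.

## 1 Introduction

Leshno, Lin, Pinkus and Schocken [1] proved that a continuous function can serve as the activation of a universal network exactly when it is not a polynomial. Chen and Chen [2] called such activations Tauber-Wiener functions. They showed that each of them yields networks approximating nonlinear operators, and hence the whole output of a dynamical system. Mhaskar [3] obtained optimal orders of approximation for smooth activations.

The roles of network and system can be exchanged. In reservoir computing, the hidden layer is replaced by a physical system, such as a bucket of water [4] or a pendulum [5]. Appeltant et al. [6] use one input channel and one output channel: the data multiply fixed waveforms, called *masks*, and successive values of the output act as neurons. If $S$ is the input-output operator of the device, one run computes

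$$z\longmapsto\sum_{i=1}^N c_i\,S\Big(a_0+\sum_{j=1}^n z_ja_j\Big)(t_i).\tag{1}$$

For a memoryless device, $S(v)(t)=g(v(t))$, this is a network with one hidden layer and activation $g$.

The general universality theorems in this subject allow more freedom than (1). Boyd and Chua [7] and Maass et al. [8] use a nonlinear readout. Grigoryeva and Ortega [9] use a linear readout, but choose the system from a family of unbounded dimension. Two recent works are closer to ours. Savinson et al. [10] give a necessary and sufficient condition for a multivariate nonlinearity when arbitrarily many independent copies are added; their version in time uses a device without memory. Ehlers et al. [11] show that one particular device, an atom in front of a mirror, is universal when its measurement settings are varied.

For a system with memory, each part of the input affects all later readings, and the system may be impossible to reset. The sum of two functions (1) need not be of the form (1). The Hahn-Banach arguments of [2] and [10] therefore do not apply.

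Three questions arise. (1) What property characterizes the systems that can act as a hidden layer? (2) Must the masks be designed, and how many samples are needed? (3) Can the system work continuously? We answer the first two for all analytic time-invariant systems, and the third for a class containing the exponentially stable finite-dimensional ones. To our knowledge, no such characterization was known, even for ordinary differential equations.

Section 2 fixes the terminology. Section 3 proves the characterization. Section 4 treats operators and orders of approximation, and Section 5 treats operation in real time.

## 2 Notations and Definitions

Fix $T>0$ and $0<R\le\infty$. We write:

$X$: the continuous functions $v$ on $[0,T]$ with $v(0)=0$, under the maximum norm.

$\Omega$: the ball $\{v\in X:\|v\|<R\}$.

$\tau_s$: the delay by $s\ge0$, with $(\tau_sv)(t)=v(t-s)$ for $t\ge s$ and $0$ for $t<s$.

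$H_k(\mathbf R^n)$: the homogeneous polynomials of degree $k$ in $n$ variables.

$\mathbf Z_+$: the nonnegative integers.

**Definition 1.** An *analytic system* is a real analytic map $S:\Omega\to X$ which is causal ($S(v)(t)$ depends only on $v|_{[0,t]}$) and time-invariant ($S\tau_s=\tau_sS$ for all $s\geq 0$). Its expansion at zero into homogeneous terms, $S=\sum_{k\ge1}S_k$, is its *Volterra series*. The system is a *polynomial* if only finitely many $S_k$ are nonzero. $\square$

No state space, controllability or fading memory is assumed. By analytic continuation, a polynomial system equals its finite Volterra series throughout $\Omega$.

**Definition 2.** By causality, $S$ induces an analytic system $S^\delta$ on each interval $[0,\delta]$, $0<\delta\le T$. We call $S$ *prompt* if no $S^\delta$ is a polynomial. $\square$

Inputs on $[0,\delta]$ are extended to $[0,T]$ by their final value.

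**Definition 3.** A *readout* is a functional $\ell(Y)=\sum_{i=1}^Nc_iY(t_i)$ on $C[0,T]$. We call $S$ a *Tauber-Wiener system* if, for every $n$, the functions (1) with $a_j\in X$ and $\sum_j\|a_j\|<R$ form a dense subset of $C([-1,1]^n)$. $\square$

Every linear functional on a finite-dimensional subspace of $C[0,T]$ is the restriction of a readout, because point evaluations span the dual of that subspace.

By *Brownian masks* we mean independent Brownian motions $a_0,a_1,\dots$ on $[0,T]$, with $a_0$ conditioned to lie in $\Omega$. For $a\in\Omega\times X^n$, define $Y_\nu(a)\in X$ by the expansion, valid for small $z$,

$$S\Big(a_0+\sum_{j=1}^nz_ja_j\Big)=\sum_{\nu\in\mathbf Z_+^n}z^\nu\,Y_\nu(a).\tag{2}$$

Each $Y_\nu(a)$ is analytic in $a$.

## 3 Characteristics of Tauber-Wiener Systems

The three theorems of this section concern designed masks, random masks and fixed masks, respectively.

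**Theorem 1** *An analytic system is a Tauber-Wiener system if and only if it is not a polynomial.* $\square$

**Theorem 2** *Let $S$ be a non-polynomial analytic system. To every $n$ and every finite $\Lambda\subset\mathbf Z_+^n$ one can assign $N=|\Lambda|$ times $t_1,\dots,t_N$ so that, for almost all Brownian masks, the following hold for all $n$ and $\Lambda$.*

*(a) The matrix $[Y_\nu(a)(t_i)]_{\nu\in\Lambda,\,i\le N}$ is invertible.*

*(b) If $\Lambda=\{\nu:w\cdot\nu\le L\}$ with $w_1,\dots,w_n>0$, there are constants $d_{\nu i}$ such that, for each $\nu\in\Lambda$,*

$$\lim_{\gamma\downarrow0}\ \gamma^{-w\cdot\nu}\sum_{i=1}^Nd_{\nu i}\,S\Big(a_0+\sum_{j=1}^n\gamma^{w_j}z_ja_j\Big)(t_i)=z^\nu\tag{3}$$

*uniformly on bounded sets.*

*If $S$ is prompt, any $N$ distinct times in $(0,T]$ may be assigned to $\Lambda$.* $\square$

**Theorem 3** *Let $S$ be prompt, and let $\mathcal A=\{a\in\ell^1(X):\sum_{j\ge0}\|a_j\|<R\}$. For all $a$ in a dense $G_\delta$ subset of $\mathcal A$, the functions*

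$$z\longmapsto S\Big(a_0+\sum_{j\ge1}z_ja_j\Big)(t),\qquad 0\le t\le T,$$

*span a dense subspace of $C(Q)$, where $Q=[-1,1]^\infty$ has the product topology.* $\square$

**Remark 1.** Suppose that $R=\infty$ and that $S$ has finite gain: $\|S(v)\|\le C(1+\|v\|)$. If $S$ is a polynomial, then $\lambda\mapsto S(\lambda v)(t)$ is a polynomial of at most linear growth, so $S=S_1$. Hence *an analytic system of finite gain is either linear or a Tauber-Wiener system.*

**Remark 2.** The number of samples in Theorem 2 is the least possible, since $N$ samples span a space of dimension at most $N$. Only the gain $\gamma$ and the readout are adjusted there. In Theorem 3 only the readout is adjusted.

**Remark 3.** Time invariance is needed. The map $S(v)(t)=(t-T/2)_+\sin v(T/2)$ is causal, analytic and non-polynomial, but (1) gives only multiples of the sine of an affine function. Example 1 below shows that infinite differentiability cannot replace analyticity.

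The proofs rest on four lemmas. The first shows that, by time invariance alone, $kr$ inputs can excite $r^k$ independent responses of order $k$. There are only $O(r^{k-1})$ responses of lower order, so a readout can remove them all at little cost. The second lemma shows that what remains produces every polynomial.

Both lemmas use degeneration by weights, a device familiar from Strassen's work on tensors [12]. Lemma 2 is an elementary relative of Green's restriction theorem [13] and of the universality of high-rank polynomials [14].

**Lemma 1** *Suppose $S_k\ne0$, and let $B$ be the symmetric $k$-linear map with $B(v,\dots,v)=S_k(v)$. For every $r$ there are $v_j^i\in X$, $1\le j\le k$, $1\le i\le r$, such that the $r^k$ functions $B(v_1^{i_1},\dots,v_k^{i_k})$ are linearly independent.* $\square$

**Proof.** Choose $\varphi\in X$ and $t_0\in(0,T)$ with $S_k(\varphi)(T-t_0)\ne0$. Put $M=r^k$, $\delta=t_0/M$, $\mathbf 1=(1,\dots,1)$, and

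$$h(\sigma)=B(\tau_{\sigma_1\delta}\varphi,\dots,\tau_{\sigma_k\delta}\varphi)(T),\qquad\sigma\in\mathbf Z_+^k.$$

The support of $h$ is finite, because $\tau_s=0$ for $s\ge T$. Comparing Taylor coefficients in $S\tau_s=\tau_sS$ gives $B(\tau_sv_1,\dots,\tau_sv_k)=\tau_sB(v_1,\dots,v_k)$. Hence

$$B(\tau_{\sigma_1\delta}\varphi,\dots,\tau_{\sigma_k\delta}\varphi)(T-m\delta)=h(\sigma+m\mathbf 1),\qquad 0\le m\le M.\tag{4}$$

In particular $h(M\mathbf 1)\ne0$.

Define $W_j(s)=2^{-ks-j}$ and $W(\sigma)=\sum_{j=1}^kW_j(\sigma_j)$. The exponents $k\sigma_j+j$ lie in different classes modulo $k$, so the binary expansion of $W(\sigma)$ determines $\sigma$. Thus $W$ has a unique minimizer $\sigma^*$ on the support of $h$. Moreover $\sigma_j^*\ge M$ for every $j$, since otherwise $W(\sigma^*)\ge2^{-kM}>W(M\mathbf 1)$.

For $\eta>0$ and $1\le m\le M$, set

$$\varphi_{j,m}=\eta^{W_j(\sigma_j^*-m)}\,\tau_{(\sigma^*_j-m)\delta}\,\varphi.$$

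Given $m,m_1,\dots,m_k\in\{1,\dots,M\}$, let $\sigma_j=\sigma_j^*-m_j+m$. A common shift multiplies all weights by the same factor, so $\sum_jW_j(\sigma_j^*-m_j)=2^{km}W(\sigma)$. By (4),

$$\eta^{-2^{km}W(\sigma^*)}B(\varphi_{1,m_1},\dots,\varphi_{k,m_k})(T-m\delta)=\eta^{2^{km}(W(\sigma)-W(\sigma^*))}h(\sigma).\tag{5}$$

As $\eta\to0$, this tends to $h(\sigma^*)$ if $m_1=\dots=m_k=m$, and to zero otherwise.

Choose a bijection $m\mapsto(i_1(m),\dots,i_k(m))$ from $\{1,\dots,M\}$ onto $\{1,\dots,r\}^k$, and put

$$v_j^i=\sum_{m:\ i_j(m)=i}\varphi_{j,m}.$$

By multilinearity and (5), the $M\times M$ matrix with entries

$$\eta^{-2^{km}W(\sigma^*)}B\big(v_1^{i_1(m')},\dots,v_k^{i_k(m')}\big)(T-m\delta)$$

tends to $h(\sigma^*)$ times the identity. It is therefore invertible for small $\eta$. $\square$

**Lemma 2** *Let $D=\dim H_k(\mathbf R^n)$, and let $\mathcal L\subseteq H_k(\mathbf R^q)$ be a subspace with $\dim\mathcal L>kDq^{k-1}$. Then there is a linear map $A:\mathbf R^n\to\mathbf R^q$ with $\{P\circ A:P\in\mathcal L\}=H_k(\mathbf R^n)$.* $\square$

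**Proof.** Give $x_i$ the weight $\lambda_i=(k+1)^i$. Distinct monomials $x^\mu$ of degree $k$ then have distinct weights $\lambda\cdot\mu$. Call the monomial of least weight in $P\ne0$ its initial monomial. By Gaussian elimination, the elements of $\mathcal L$ have $\dim\mathcal L$ different initial monomials.

Take a maximal family of these monomials, no two of which share a variable. If it had fewer than $D$ members, every initial monomial would be divisible by one of fewer than $kD$ variables. There would then be at most $kDq^{k-1}$ initial monomials, contrary to the hypothesis. So there are $P_1,\dots,P_D\in\mathcal L$ whose initial monomials $x^{\mu_1},\dots,x^{\mu_D}$ have coefficient one and involve disjoint sets of variables.

The $k$-th powers of linear forms span $H_k(\mathbf R^n)$. Choose a basis $e_1^k,\dots,e_D^k$ of such powers. Define $A_\eta$ by $x_i=\eta^{\lambda_i}e_s(z)$ if $x_i$ occurs in $x^{\mu_s}$, and $x_i=0$ if it occurs in none. As $\eta\to0$,

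$$\eta^{-\lambda\cdot\mu_s}P_s\circ A_\eta\to e_s^k.$$

Hence the $P_s\circ A_\eta$ form a basis for small $\eta>0$. $\square$

The parameter $\xi$ in the next lemma will be an unknown initial state in Section 5. In this section we take $p=0$.

**Lemma 3** *Let $F$ be an analytic map from a neighborhood of zero in $\mathbf R^p\times X$ to $C[0,T]$, with $F(0,v)=S(v)$. Suppose $S_k\ne0$. For every $n$ there are $b_0,\dots,b_n\in X$ such that each $P\in H_k(\mathbf R^{n+1})$ has a readout $\ell$ satisfying*

$$\ell F\Big(\xi,\sum_{j=0}^nz_jb_j\Big)=P(z)+O\big((|\xi|+|z|)^{k+1}\big)\quad\text{as }(\xi,z)\to0.\tag{6}$$

$\square$

**Proof.** List the inputs of Lemma 1 as $v_1,\dots,v_q$, where $q=kr$. Expand $F(\xi,\sum_ix_iv_i)$ in powers of $(\xi,x)$. The terms of degree $k$ in $x$ alone add up to $S_k(\sum_ix_iv_i)$. Their coefficients span a space of dimension at least $r^k$.

Let $Z$ be the span of the coefficients of all other monomials of total degree at most $k$. These monomials have degree at most $k-1$ in $x$, so $\dim Z\le(p+1)^k(q+1)^{k-1}$. Put

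$$\mathcal L=\Big\{x\mapsto\ell S_k\Big(\sum_ix_iv_i\Big):\ \ell\text{ is a readout vanishing on }Z\Big\}.$$

By the observation following Definition 3,

$$\dim\mathcal L\ge r^k-\dim Z=r^k-O(r^{k-1}).$$

For large $r$, Lemma 2 gives $A:\mathbf R^{n+1}\to\mathbf R^q$ with $\mathcal L\circ A=H_k(\mathbf R^{n+1})$. Take $b_j=\sum_iA_{ij}v_i$. $\square$

**Lemma 4** *An analytic function $\Phi\not\equiv0$ on $\Omega\times X^n$ is nonzero at almost all Brownian masks.* $\square$

**Proof.** This fact is standard. Let $b$ range over a countable dense subset of $X^{n+1}$ consisting of nonzero tuples of polynomials. The zero set of $\Phi$ is the union of the Borel sets

$$Z_b=\{a:\ \Phi(a)=0,\ a+b\in\Omega\times X^n,\ \Phi(a+b)\ne0\}.$$

By analyticity and convexity of the domain, each line parallel to $b$ meets $Z_b$ in a countable set. A tuple of independent Brownian motions can be written as $\zeta b+a'$, with $\zeta$ a nondegenerate normal variable independent of $a'$. Hence $Z_b$ has probability zero. This remains true after conditioning on $a_0\in\Omega$, an event of positive probability. $\square$

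**Proof of Theorem 1.** If $S$ is a polynomial of degree $k$, every function (1) is a polynomial of degree at most $k$. These are not dense.

Otherwise, let $f$ be any polynomial on $\mathbf R^n$. Choose $k\ge\deg f$ with $S_k\ne0$, and $P\in H_k(\mathbf R^{n+1})$ with $P(1,z)=f(z)$. Lemma 3 gives

$$\eta^{-k}\,\ell S\Big(\eta b_0+\eta\sum_{j=1}^nz_jb_j\Big)=f(z)+O(\eta)\tag{7}$$

uniformly on $[-1,1]^n$. The Weierstrass theorem completes the proof. $\square$

**Proof of Theorem 2.** (a) Choose $k\ge\max_{\nu\in\Lambda}|\nu|$ with $S_k\ne0$. The same $b$ serves in (7) for all $f=z^\nu$, $\nu\in\Lambda$, with readouts $\ell_\nu$. The left side of (7) is a power series, and the estimate holds on bounded complex sets as well. Taking Taylor coefficients in $z$, we obtain

$$\eta^{-k}\ell_\nu\big(Y_\mu(\eta b)\big)\to\delta_{\nu\mu}.$$

For a small fixed $\eta$, the functions $Y_\mu(\eta b)$, $\mu\in\Lambda$, are thus linearly independent. Choose $t_1,\dots,t_N$ with $\det[Y_\mu(\eta b)(t_i)]\ne0$, and apply Lemma 4 to $a\mapsto\det[Y_\mu(a)(t_i)]$. There are only countably many pairs $(n,\Lambda)$, so (a) follows.

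(b) Choose $d_{\nu i}$ with $\sum_id_{\nu i}Y_\mu(a)(t_i)=\delta_{\nu\mu}$ for $\nu,\mu\in\Lambda$. Let $L'=\min_{\mu\notin\Lambda}w\cdot\mu$, so that $L'>L$. The series (2) converges absolutely near zero. Therefore the sum over $i$ in (3) equals $\gamma^{w\cdot\nu}z^\nu+O(\gamma^{L'})$, uniformly on bounded sets.

Finally, let $S$ be prompt and let $0=t_0<t_1<\dots<t_N\le T$. We concatenate experiments, as is done for universal inputs in control theory [15]. Write $J(a,t)=(Y_\nu(a)(t))_{\nu\in\Lambda}\in\mathbf R^N$. Suppose that $i\le N$ and that $J(a,t_1),\dots,J(a,t_{i-1})$ are independent.

By analyticity in $\eta$, they remain independent when $a$ is replaced by $\eta a$, for all small $\eta>0$. Along some sequence $\eta\to0$, their spans converge to a subspace $E$ of dimension $i-1$. Part (a) for $S^\delta$, with $\delta=t_i-t_{i-1}$, provides masks $b$ and a time $t\le\delta$ with $J(b,t)\notin E$. Put $a'=\eta a+\tau_{t_i-t}b$. Causality and time invariance give

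$$J(a',t_j)=J(\eta a,t_j)\quad(j<i),\qquad J(a',t_i)\to J(b,t).$$

So $J(a',t_1),\dots,J(a',t_i)$ are independent for some $\eta$. By induction, the determinant at the prescribed times is not identically zero, and Lemma 4 applies again. $\square$

**Proof of Theorem 3.** For a polynomial $f$ in finitely many coordinates and $\epsilon>0$, let $U(f,\epsilon)$ be the set of $a\in\mathcal A$ for which some readout approximates $f$ on $Q$ with error less than $\epsilon$. This set is open, since $Q$ is compact and the output is jointly continuous in $(a,z)$.

It is also dense. Given $a$, choose $\delta>0$ so that $\tau_\delta a$ is close to $a$ in $\ell^1(X)$. Take $b$ and $\ell$ from (7) for the system $S^\delta$, with $b_j=0$ for $j>n$. The masks $\tau_\delta a+\eta b$ agree with $\eta b$ on $[0,\delta]$, where $\ell$ takes its samples. By causality they belong to $U(f,\epsilon)$ for all small $\eta>0$.

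Now intersect these sets over rational $\epsilon$ and polynomials with rational coefficients, and apply the theorems of Baire and Stone-Weierstrass. $\square$

**Example 1.** We construct an infinitely differentiable, causal, time-invariant, non-polynomial map which is not a Tauber-Wiener system. It describes a neuron that fires once.

Let $\kappa(t)=te^{-1/t}$ for $t>0$ and $\kappa(t)=0$ otherwise. Put

$$I(t,v)=\int_0^T\kappa(t-s)v(s)^2\,ds.$$

Since $\partial_tI>0$ wherever $I>0$, each $v\ne0$ has a unique $t_*(v)>0$ with $I(t_*(v),v)=1$, and $t_*$ is smooth. Set $t_*(0)=\infty$ and $S(v)(t)=\kappa(t-t_*(v))$, with $S(0)=0$. This map is smooth, causal and time-invariant. It vanishes near zero but not identically, so it is not a polynomial.

Every function (1) has the form $\psi(\theta(z))$, where $\theta(z)=\min\{T,t_*(a_0+\sum_jz_ja_j)\}$. The function $\theta$ is continuous. It is quasi-concave, because $t_*(v)\ge t$ is equivalent to the convex condition $I(t,v)\le1$.

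On $[-1,1]^2$, let $\Gamma$ be the complement of the open discs of radius $1/4$ about $p_\pm=(\pm1/2,0)$. Take a continuous $f$ with $f(p_\pm)=1$ and $f=0$ on $\Gamma$. If $|f-\psi\circ\theta|<1/2$, then each function $\theta-\theta(p_\pm)$ has no zero on the connected set $\Gamma$. It cannot be positive there, since $p_\pm$ is a midpoint of two points of $\Gamma$. Thus $\theta(0)<\min\{\theta(p_+),\theta(p_-)\}$, which contradicts quasi-concavity. $\square$

## 4 Approximation to Nonlinear Functionals and Operators

The operator network of [2] multiplies the outputs of two hidden layers. Each layer can now be replaced by one run of $S$. Functionals are the case in which $K_2$ is a point.

**Theorem 4** *Let $S$ be a non-polynomial analytic system. Almost all Brownian masks have the following property. Let $K_1$ be a compact metric space, let $K_2\subset\mathbf R^d$ and $V\subset C(K_1)$ be compact, and let $G:V\to C(K_2)$ be continuous. For every $\epsilon>0$ there are points $x_j\in K_1$, times $t_i,t_k'$, a gain $\gamma>0$ and constants $c_{ik}$ such that*

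$$\Big|G(u)(y)-\sum_{i=1}^N\sum_{k=1}^Mc_{ik}\,S\Big(a_0+\gamma\sum_{j=1}^mu(x_j)a_j\Big)(t_i)\;S\Big(a_0+\gamma\sum_{l=1}^dy_la_l\Big)(t'_k)\Big|<\epsilon\tag{8}$$

*for all $u\in V$ and $y\in K_2$.*

*Suppose instead that $S$ is prompt, the masks are those of Theorem 3, $\|u\|\le1$ on $V$, and $K_2\subseteq[-1,1]^d$. Then (8) holds with $\gamma=1$, $m=\infty$ and any prescribed dense sequence $(x_j)$.* $\square$

**Theorem 5** *Let $S$ be a non-polynomial analytic system. Almost all Brownian masks have the following properties.*

*(a) For all positive integers $n,r,N$ there are times $t_i$, a gain $\gamma$ and continuous linear functionals $c_i$ such that every $f\in C^r([-1,1]^n)$ satisfies*

$$\max_{z\in[-1,1]^n}\Big|f(z)-\sum_{i=1}^Nc_i(f)\,S\Big(a_0+\gamma\sum_{j=1}^nz_ja_j\Big)(t_i)\Big|\le C_{n,r}N^{-r/n}\|f\|_{C^r}.$$

*(b) Let $0<\alpha\le1$, and let $V$ consist of the functions on $[0,1]^d$ with $|u|\le1$ and $|u(x)-u(x')|\le|x-x'|^\alpha$. Suppose $G:V\to C(K_2)$ extends to a bounded holomorphic map on a neighborhood of $V$ in complex $C([0,1]^d)$. Let $0<s<\alpha/d$. For every $N$ there are finitely many linear combinations $z_j(u)$ of point values, times $t_i$ and functions $\psi_i\in C(K_2)$ with*

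$$\sup_{u\in V}\Big\|G(u)-\sum_{i=1}^NS\Big(a_0+\sum_jz_j(u)a_j\Big)(t_i)\,\psi_i\Big\|\le CN^{-s}.$$

*Here $C$ is independent of $N$, $S$ and the masks.* $\square$

**Remark 4.** The exponents $r/n$ and $\alpha/d$ cannot be exceeded. The approximants in (a) lie in one space of dimension at most $N$, and so do the values of the approximants in (b). The Kolmogorov $N$-widths of the $C^r$ ball and of $V$ have orders $N^{-r/n}$ and $N^{-\alpha/d}$ [16]. In (b), take $G(u)=u$.

**Remark 5.** Part (a) extends the order found in [3] to systems with memory. The exponent in (b) is the one that Li and Zhang [18], improving on Cohen and DeVore [17], obtained for the widths of $G(V)$. What is new here is that every non-polynomial analytic system attains it with $N$ readings.

**Proof of Theorem 4.** Fix a dense sequence $(x_j)$ in $K_1$. The functions $u(x_j)$ and $y_l$ separate the points of $V\times K_2$. By the Stone-Weierstrass theorem, $G(u)(y)$ is within $\epsilon/2$ of a finite linear combination of products

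$$(u(x_1),\dots,u(x_m))^\nu\,y^\mu.$$

Approximate both factors by (3), with all $w_j=1$ and a common small $\gamma$. For the second assertion, use Theorem 3 at the points $(u(x_j))_{j\ge1}$ and $(y_1,\dots,y_d,0,\dots)$ of $Q$. $\square$

**Proof of Theorem 5.** (a) Let $L$ be the largest integer with $\binom{L+n}{n}\le N$. Jackson's theorem [16] gives a bounded linear map into the polynomials of degree at most $L$, with error at most $C_{n,r}(L+1)^{-r}\|f\|_{C^r}$. Its coefficients are bounded on the unit ball of $C^r$. Replace each monomial by (3), with $w_j=1$ and $\gamma$ sufficiently small.

(b) Let $G$ be holomorphic and bounded at all points within distance $3\rho$ of $V$. Let $\Pi_l$ be piecewise multilinear interpolation on the grid of mesh $2^{-l}$, and put $u_l=\Pi_lu-\Pi_{l-1}u$. Both $\|u-\Pi_lu\|$ and $\|u_l\|$ are $O(2^{-\alpha l})$ on $V$. Choose $\beta<\alpha$ and $l_0\ge1$ so that, with $d'=d(1+1/l_0)$,

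$$\beta/d'>s,\qquad\sum_{l>l_0}2^{\beta l}\|u_l\|\le\rho\quad(u\in V).$$

Identify the range of $\Pi_{l_0}$ with $\mathbf R^q$. Then $K=\Pi_{l_0}V$ is a convex body. Let $U$ be its complex $\rho$-neighborhood.

Fix an integer $L>l_0$. For $x\in U$, expand

$$G\Big(x+\sum_{l_0<l\le L}\zeta_lu_l\Big)=\sum_\mu G_\mu(x,u)\,\zeta^\mu.$$

The coefficient $G_\mu$ is holomorphic in $x$, and is a homogeneous polynomial of degree $\mu_l$ in each $u_l$. Write $[\mu]=\sum_ll\mu_l$. Cauchy's estimate on $|\zeta_l|\le2^{\beta l}$ gives $\|G_\mu\|\le C2^{-\beta[\mu]}$.

The number of $\mu$ with $[\mu]=j$ is at most the number of partitions of $j$, which is $2^{o(j)}$. Put $x=\Pi_{l_0}u$ and $\zeta_l=1$. Since $G$ is Lipschitz near $V$, we obtain

$$\Big\|G(u)-\sum_{[\mu]\le L}G_\mu(\Pi_{l_0}u,u)\Big\|\le2^{-\beta L+o(L)}.\tag{9}$$

By the Bernstein-Walsh-Siciak theorem [19], there are $C$ and $\theta<1$ such that every bounded holomorphic $\phi$ on $U$ is within $C\theta^j\sup_U|\phi|$ of a polynomial of degree at most $j$ on $K$. Interpolation at Fekete points of $K$ is linear and has norm at most $(j+1)^q$, so it also converges geometrically.

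Interpolate each $G_\mu(\cdot,u)(y)$ in (9) with degree $AL$, where $A$ is a large fixed integer. The error remains $2^{-\beta L+o(L)}$. Taking real parts, we have a polynomial, with coefficients in $C(K_2)$, in the nodal values of $\Pi_{l_0}u,u_{l_0+1},\dots,u_L$.

Give the first $q$ variables weight $1/(AL)$, and the nodal values of $u_l$ weight $l$. All monomials of our polynomial lie in $\Lambda=\{\nu:w\cdot\nu\le L+1\}$. Since $u_l$ has $(2^l+1)^d\le2^{d'l}$ nodal values,

$$|\Lambda|\le\big(AL(L+1)+1\big)^q\sum_{[\mu]\le L+1}2^{d'[\mu]}\le2^{d'L+o(L)}.$$

By (3), $|\Lambda|$ samples reproduce this polynomial as accurately as we wish. The gains are absorbed into the $z_j(u)$. Finally, fix $d''$ with $d'<d''<\beta/s$ and take $L=\lfloor(\log_2N)/d''\rfloor$. This proves the bound for large $N$, and the remaining $N$ are covered by increasing $C$. $\square$

## 5 Application to Nonlinear Dynamical Systems

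With the masks of Theorem 3, the factors in (8) do not depend on $G$. Identifying $G$ from input-output data is then a linear least squares problem for the $c_{ik}$. However, each evaluation starts the device from rest. We now remove this requirement.

Consider a time-invariant system whose state lies in a Banach space $E$, with rest state $0$ and piecewise continuous inputs. Assume the following.

(H1) For each $T>0$, the output on $[0,T]$ is an analytic function $F(\xi,v)\in C[0,T]$ of the initial state $\xi\in E$ and the input $v\in X$ near $(0,0)$. The system $S=F(0,\cdot)$ is not a polynomial.

(H2) For each $k$ there are a finite-dimensional subspace $E_k\subseteq E$ and a constant $C_k$ with the following property. For small $\gamma$, every state reached from rest, at any time, under an input bounded by $\gamma$, has the form $\xi+\xi'$ with

$$\xi\in E_k,\qquad\|\xi\|\le C_k\gamma,\qquad\|\xi'\|\le C_k\gamma^{k+1}.$$

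Let $V_\infty$ be the set of $1$-Lipschitz signals $u:\mathbf R\to[-1,1]$. As in [7], an operator $G$ on $V_\infty$ has *fading memory* if $G(u)(t)$ is a fixed function of the past $(u(t-s))_{s\ge0}$, continuous under locally uniform convergence.

**Theorem 6** *Assume (H1) and (H2). For every fading memory operator $G$ and every $\epsilon>0$, there are a period $T$, delays $s_l\ge0$, masks $a_l$ and a readout with the following property. Start the system from rest and drive it by*

$$v(jT+t)=a_0(t)+\sum_{l=1}^nu(jT-s_l)\,a_l(t),\qquad0\le t<T,\quad j=0,1,\dots.$$

*Then, for all $u\in V_\infty$ and all $j\ge0$, its output $Y$ satisfies*

$$\Big|G(u)(t)-\sum_{i=1}^Nc_iY(jT+t_i)\Big|<\epsilon,\qquad(j+1)T\le t\le(j+2)T.\tag{10}$$

$\square$

All readings in (10) are available by time $t$, so the approximation has no lag.

**Proof.** The pasts of signals in $V_\infty$ form a compact set. By the Stone-Weierstrass theorem, $G(u)(t)$ is uniformly within $\epsilon/3$ of $f(u(t-s_1),\dots,u(t-s_n))$ for some polynomial $f$. Choose $T$ so that this expression changes by less than $\epsilon/3$ when $t$ changes by at most $2T$.

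Next choose $k\ge\deg f$ with $S_k\ne0$ on $[0,T]$, and $P\in H_k(\mathbf R^{n+1})$ with $P(1,z)=f(z)$. Apply Lemma 3 to the restriction of $F$ to $E_k\times X$. Use the masks $\gamma b_l$ and the readout $\gamma^{-k}\ell$.

The input is $O(\gamma)$ for all time. By (H2), the state at time $jT$ is $\xi+\xi'$, with $\xi\in E_k$, $\xi=O(\gamma)$ and $\xi'=O(\gamma^{k+1})$. Since $F$ is locally Lipschitz, deleting $\xi'$ changes the reading by $O(\gamma)$. By (6), the reading is therefore

$$f\big(u(jT-s_1),\dots,u(jT-s_n)\big)+O(\gamma),$$

uniformly in $u$ and $j$. A small $\gamma$ gives (10). $\square$

**Example 2.** Consider $\dot x=\mathbf f(x,v)$, $Y=h(x)$ in $\mathbf R^p$, where $\mathbf f$ and $h$ are analytic and vanish at the origin. The output depends analytically on small initial states and inputs.

For a polynomial input $\varphi$, the Taylor coefficients of the state solve successive linear equations with constant coefficients. Hence $S_k(\varphi)(t)$ is an exponential polynomial in $t$. Since polynomial inputs are dense, an $S_k$ that vanishes on one interval $[0,\delta]$ vanishes on all intervals. So such a system is either a polynomial or prompt.

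If the eigenvalues of $\partial_x\mathbf f(0,0)$ have negative real parts, (H2) holds with $E_k=\mathbf R^p$. All six theorems thus apply to every exponentially stable non-polynomial system of this kind.

The damped pendulum $\ddot\theta+\dot\theta+\sin\theta=v$, $Y=\theta$, is one. It is analytic on all of $X$ and has finite gain. Linearity would force $\sin\lambda\theta=\lambda\sin\theta$ for all $\lambda$, hence $\theta=0$ for every input. By Remark 1 it is not a polynomial. $\square$

**Example 3.** On the torus $(\mathbf R/2\pi\mathbf Z)^2$, take the Navier–Stokes equation for the vorticity, with one actuator and one point sensor:

$$\partial_t\omega+\operatorname{div}(\omega\,\nabla^\perp\Delta^{-1}\omega)=\Delta\omega+v(t)(\cos x_1+\cos2x_2),\qquad Y(t)=\omega(t,\tfrac\pi2,\tfrac\pi4).$$

Let $E$ be the space of functions with mean zero and absolutely convergent Fourier series. In the corresponding norm, multiplication and $\nabla^\perp\Delta^{-1}$ are bounded, and $\|e^{t\Delta}\operatorname{div}\|\le Ct^{-1/2}e^{-t/2}$. The quadratic term in Duhamel's formula is therefore bounded on $C_b([0,\infty);E)$.

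For small initial states and small bounded inputs, $\omega$ is consequently given by a power series that converges uniformly in time. From rest, the term of order $j$ is a trigonometric polynomial in $x$ of degree at most $2j$. This proves (H2) and the analyticity in (H1).

For every $v\in X$, the solution from rest exists on $[0,T]$ and is smooth in $x$ [20]. The linearization of Duhamel's formula about it is a Volterra equation with integrable kernel, and so is uniquely solvable. By the analytic implicit function theorem, $S$ is analytic on all of $X$. The maximum principle gives $\|S(v)\|\le2T\|v\|$.

The first two terms of $\omega$ are $p_1(t)\cos x_1+p_2(t)\cos2x_2$ and $p_3(t)\sin x_1\sin2x_2$, where

$$\dot p_1=-p_1+v,\qquad\dot p_2=-4p_2+v,\qquad\dot p_3=-5p_3+\tfrac32p_1p_2.$$

For $v(t)=t$ we get $S_2(v)(t)=p_3(t)>0$ for all $t>0$. By Remark 1, $S$ is not a polynomial on any interval. Hence all six theorems apply to this flow. $\square$

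## 6 Conclusion

The condition that characterizes activation functions also characterizes analytic time-invariant systems: one run of such a system can replace a hidden layer of any width exactly when the system is not a polynomial. Random masks suffice, and every such system attains the optimal exponents of linear approximation in the number of samples. Stable finite-dimensional systems and a viscous flow can approximate all fading memory operators in real time.

The results have three limitations. We count exact samples and give no useful bound on the readout coefficients, which may be very large, so accuracy under noise is a separate question. Theorem 3 is proved only for prompt systems. In Theorem 6 the device supplies all the nonlinearity, but the memory of the target comes from the linear delays at its input.

## References

[1] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function," *Neural Networks*, Vol. 6, pp. 861-867 (1993).

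[2] T. Chen and H. Chen, "Universal Approximation to Nonlinear Operators by Neural Networks with Arbitrary Activation Functions and Its Application to Dynamical Systems," *IEEE Trans. on Neural Networks*, Vol. 6, pp. 911-917 (1995).

[3] H. N. Mhaskar, "Neural Networks for Optimal Approximation of Smooth and Analytic Functions," *Neural Computation*, Vol. 8, pp. 164-177 (1996).

[4] C. Fernando and S. Sojakka, "Pattern Recognition in a Bucket," in *Advances in Artificial Life*, LNCS 2801, pp. 588-597 (2003).

[5] S. Mandal, S. Sinha and M. D. Shrimali, "Machine-Learning Potential of a Single Pendulum," *Phys. Rev. E*, Vol. 105, 054203 (2022).

[6] L. Appeltant et al., "Information Processing Using a Single Dynamical Node as Complex System," *Nature Communications*, Vol. 2, 468 (2011).

[7] S. Boyd and L. O. Chua, "Fading Memory and the Problem of Approximating Nonlinear Operators with Volterra Series," *IEEE Trans. on Circuits and Systems*, Vol. 32, pp. 1150-1161 (1985).

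[8] W. Maass, T. Natschläger and H. Markram, "Real-Time Computing Without Stable States," *Neural Computation*, Vol. 14, pp. 2531-2560 (2002).

[9] L. Grigoryeva and J.-P. Ortega, "Echo State Networks Are Universal," *Neural Networks*, Vol. 108, pp. 495-508 (2018).

[10] B. Savinson, D. J. Norris, S. Mishra and S. Lanthaler, "Universality of Physical Neural Networks with Multivariate Nonlinearity," arXiv:2509.05420 (2025).

[11] P. J. Ehlers et al., "A Single Atom in Front of a Mirror is a Universal Reservoir Computer," arXiv:2608.10382 (2026).

[12] V. Strassen, "Relative Bilinear Complexity and Matrix Multiplication," *J. Reine Angew. Math.*, Vol. 375/376, pp. 406-443 (1987).

[13] M. Green, "Restrictions of Linear Series to Hyperplanes, and Some Results of Macaulay and Gotzmann," in *Lecture Notes in Math.* 1389, pp. 76-86 (1989).

[14] D. Kazhdan and T. Ziegler, "Properties of High Rank Subvarieties of Affine Spaces," *Geom. Funct. Anal.*, Vol. 30, pp. 1063-1096 (2020).

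[15] H. J. Sussmann, "Single-Input Observability of Continuous-Time Systems," *Math. Systems Theory*, Vol. 12, pp. 371-393 (1979).

[16] G. G. Lorentz, *Approximation of Functions*, Holt, Rinehart and Winston (1966).

[17] A. Cohen and R. DeVore, "Kolmogorov Widths under Holomorphic Mappings," *IMA J. Numer. Anal.*, Vol. 36, pp. 1-12 (2016).

[18] Y. Li and G. Zhang, "Nearly Optimal Kolmogorov Widths under Holomorphic Mappings," arXiv:2608.05581 (2026).

[19] J. Siciak, "On Some Extremal Functions and Their Applications in the Theory of Analytic Functions of Several Complex Variables," *Trans. Amer. Math. Soc.*, Vol. 105, pp. 322-357 (1962).

[20] R. Temam, *Navier–Stokes Equations and Nonlinear Functional Analysis*, 2nd ed., SIAM (1995).
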